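# ONE LINEAGE TAKES ALL: SCORE-MONOTONE PARENT SELECTION LEAVES THE RUNNER-UP AT $T^{o(1)}$ UNDER BOUNDED ADDITIVE MODIFICATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Self-improving agents keep an archive so that several lineages can go on improving. We show that a broad class of parent-selection rules defeats this purpose. We work in the additive model: a child's score is its parent's score plus an independent draw from a fixed bounded distribution that allows improvement. Call an expansion an *inversion* if some agent is more likely to be selected than an agent with a higher true score. We prove that, for every rule and all large $T$, the second-best lineage in an archive of $T$ agents scores at most $(I+1)\exp((\ln T)^{0.98})$ with probability at least $1-1/T$, where $I$ counts the inversions. The dependence on $I$ is optimal up to the factor $T^{o(1)}$. Rules without inversions include greedy, top-$k$, rank and softmax selection, with any uniform exploration floor and any adaptive tuning. For these rules we also locate the onset of genetic homogenization. Sustained progress at rate $T/\ln T$ forces it, whereas progress at rate $T/(\ln T)^{1+\epsilon}$ does not.

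## 1 INTRODUCTION

An archive-based self-improving agent repeatedly chooses a stored design, modifies it and stores the result (Zhang et al., 2026; Wang et al., 2025). Since nothing is discarded, one hopes that several lines of design will develop side by side.

The Wright–Gödel Machine paper (WGM; Anonymous, 2027) observes that reproduction often collapses onto one lineage, and names this *genetic homogenization*. It proves the collapse for Thompson sampling when lineages are bandit arms with fixed means. As a remedy it uses a uniform exploration floor, which gives each lineage polynomially many expansions in expectation.

Two questions remain. Fixed arms do not inherit improvements, so does a preference for high scores cause the collapse when agents actually evolve? And since expansions matter only if they lead somewhere, what must a rule do to keep a second lineage *improving*?

We answer both questions when modifications have independent, identically distributed, bounded additive effects. The deciding quantity is how often the rule prefers a worse agent to a better one. Treating the two equally, as a uniform floor does, is not enough. This remains true if the rule sees the whole family tree and adjusts its selection pressure in order to rescue a trailing lineage.

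Our contributions, all in this additive model, are the following.

- **A bound for every rule.** With $I$ inversions, the second-best lineage reaches score at most $(I+1)T^{o(1)}$ with high probability (Theorem 1). A score of order $I$ is attainable.
- **A threshold for homogenization.** A rule without inversions homogenizes, in WGM's sense, if its best score almost surely grows at least at rate $T/\ln T$ (Theorem 2). The power of the logarithm is optimal.
- **A takeover bound under adaptive selection.** The genealogy results we know for branching systems with selection treat specific mechanisms (Appendix A). Ours holds uniformly over all history-dependent monotone rules (Proposition 1).

## 2 PRELIMINARY AND CHALLENGES

### 2.1 Archive-Based Self-Improvement

The archive $\mathcal A_1$ contains one agent $a_0$ with score $\mu_{a_0}=0$. At expansion $t$, a parent $a_t$ is drawn from a distribution $\pi_t$ on $\mathcal A_t$ and its child is added, so $|\mathcal A_t|=t$. A *rule* may compute $\pi_t$ from the entire history, including true scores and ancestry, and from private randomness.

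**Assumption 1** (Additive modifications). The child has score $\mu_{a_t}+\xi_t$. The increment $\xi_t$ is independent of the past and of $a_t$. It has a fixed law $\nu$ on $[-1,1]$ with $\nu((0,1])>0$.

The mean of $\nu$ may be negative, and $\nu$ may be discrete or continuous.

The *clade* of an agent consists of the agent and its descendants. As in WGM, the *lineages* are the clades of the children of $a_0$, together with $\{a_0\}$. Let $q_c(T)$ be the fraction of the first $T$ parents that come from lineage $c$, and put $L(T)=1/\sum_c q_c(T)^2$. The search *homogenizes* if $L(T)\to1$ in probability.

Give each lineage the score of its best member in $\mathcal A_T$. We write $M_T$ for the largest of these scores and $R_T$ for the second largest.

### 2.2 Challenges

Suppose that a rule never prefers a worse agent. It is fairly easy to see that a lead of $C\ln T$ is then final. However, a lucky run of that length has probability $T^{-\Theta(1)}$. A subpolynomial bound requires showing that a lead of $o(\ln T)$ is already final.

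At that distance, the leading and trailing populations advance at almost the same speed. The rule can also watch for fluctuations that favor the trailing population and tighten selection at those moments. We must show that a very small systematic advantage outweighs everything the rule can gain in this way.

## 3 METHODOLOGY

### 3.1 Problem Reformulation

**Definition 1** (Inversion). Expansion $t$ is *monotone* if $\mu_a>\mu_{a'}$ implies $\pi_t(a)\ge\pi_t(a')$ for all $a,a'\in\mathcal A_t$. Otherwise it is an *inversion*. Let $I_T$ count the inversions made in building $\mathcal A_T$. A rule is *monotone* if it makes none.

Ties may be broken arbitrarily. Greedy, top-$k$, rank, tournament and softmax selection on true scores are monotone. Mixing with the uniform distribution preserves monotonicity.

### 3.2 The Runner-Up Lineage

Write $G_T=\exp((\ln T)^{0.98})$, so that $G_T=T^{o(1)}$.

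**Theorem 1** (One lineage takes all). *Under Assumption 1, there is $T_0(\nu)$ such that for every rule and every $T\ge T_0$, with probability at least $1-1/T$,*
$$R_T\le (I_T+1)\,G_T .$$
*If the rule is monotone, then on the same event any two agents $a,a'\in\mathcal A_T$ lie in the clade of an agent whose score is at least $\min(\mu_a,\mu_{a'})-G_T$.*

The second statement shows that the collapse recurs at every height of the tree. It is not an artifact of defining lineages at the root.

### 3.3 Homogenization in Self-Improvement

**Theorem 2** (Fast monotone search homogenizes). *Under Assumption 1, suppose that a monotone rule satisfies $\liminf_{t\to\infty}M_t(\ln t)/t>0$ almost surely. Then $L(T)\to1$ in probability.*

### 3.4 Overall Framework

Both theorems rest on the following statement.

**Proposition 1** (Takeover). *Let Assumption 1 hold and let $T\ge T_0(\nu)$. Start from any archive with at most $T$ agents and best score $M$. Run a monotone rule until there are $T$ agents. With probability at least $1-T^{-3}$, the agents scoring above $M+G_T/4$, if there are any, all lie in the clade of one new agent whose score is at least $M$.*

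The proof has three steps.

1. With probability $T^{-o(1)}$, a lucky run gives one clade a lead of $o(\ln T)$.
2. Over a block of time, the exponentially weighted scores of each population evolve like a killed Brownian motion. Whatever the rule does in the block is summarized by one monotone filter.
3. We compare the two populations under the worst possible future filter. The resulting ratio contracts in expectation, so the lead grows until it is final.

Complete proofs are in Appendix B.

## 4 EVALUATION

We evaluate the bounds by matching constructions. Let $\kappa=\mathbb E\max(\xi,0)$ for $\xi\sim\nu$.

**Proposition 2** (Sharpness). *Under Assumption 1, the following hold.*

*(a) For each $k\ge2$, some rule almost surely has $L(T)\to k$ and $k$ lineages of score $(\kappa/k+o(1))T$.*

*(b) For each $m<T$, some rule has $I_T\le m$ and $R_T\ge\kappa m/3$ with probability tending to one as $m\to\infty$.*

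*(c) For each $\epsilon>0$, some monotone rule does not homogenize and has $\liminf M_T(\ln T)^{1+\epsilon}/T>0$ almost surely.*

By part (a), the landscape itself permits several lineages to improve linearly. Part (b) and Theorem 1 show that bringing the runner-up to score $T^{\alpha}$, for $0<\alpha<1$, takes $T^{\alpha+o(1)}$ inversions. Part (c) matches Theorem 2.

**The exploration floor.** WGM's reproduction guarantee holds for any positive weights, including weights that increase with the score. For such weights, every lineage receives polynomially many expansions in expectation, yet all but one remain at score $T^{o(1)}$. A floor alone therefore does not keep alternatives improving.

**Scope.** Child-count bonuses, clade statistics and noisy stored evaluations can all create inversions. The full WGM algorithm and its predecessors are thus not monotone in general, and Theorem 1 constrains them only through $I_T$. Assumption 1 also ignores saturation of scores and interactions between modifications. The results are asymptotic.

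## 5 CONCLUSION

Under bounded additive modifications, a second lineage makes polynomial progress only if the rule sometimes prefers worse agents to better ones. Up to a subpolynomial factor, each unit of its progress costs one such preference. The exponent $0.98$ is not optimized, and the exact subpolynomial order remains open.

## A RELATED WORK

### A.1 Self-Improving Agents and Evolutionary Search

The definitions of lineage, $L(T)$ and homogenization come from WGM. Its non-homogenization theorem assumes that two lineages keep constant shares of the archive. By Theorem 2, that assumption fails in the additive model for every monotone rule with linear progress.

Gupta et al. (2026) study top-$k$ selection with uniform exploration empirically. Lengler and Ravi (2026) analyze the progress of the $(\mu+1)$ evolution strategy in an additive model. Classical takeover times (Goldberg and Deb, 1991) concern selection without mutation. Proposition 2(a) uses the familiar idea of isolated subpopulations, which goes back to Wright (1932).

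### A.2 Branching Systems with Selection

Brunet and Derrida (1997) explained how a finite population slows a front. Bérard and Gouéré (2010) proved the order of this effect for branching random walks, and Durrett and Remenik (2011) derived a hydrodynamic limit for top-$N$ selection.

Brunet et al. (2007) predicted that ancestral lines merge within order $\ln^3N$ generations. Berestycki et al. (2013) proved this for branching Brownian motion with a fixed absorbing barrier. Maillard (2016) obtained the fluctuations of the $N$-particle front, and Schweinsberg (2017) obtained the genealogy of a model with linear selection. These results are sharper than ours for their particular mechanisms. We know of no earlier subpolynomial bound for arbitrary adaptive monotone selection.

We borrow exponential weights, barriers, the many-to-one formula and the Bessel transform from this literature (see Shi, 2015). The new ingredients are the reduction of an adaptive rule to a filter (Lemma 4) and the contracting ratio (Lemma 5).

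## B PROOFS

### B.1 Notation and a Clock

Constants $c,C>0$ depend only on $\nu$, and $T$ is large. We condition on the rule's private randomness. In B.1–B.4 the rule is monotone and starts from any archive of at most $T$ agents. The archive is *full* once it has $T$ agents. From then on we continue with uniform selection.

Let $\varphi(\theta)=\mathbb Ee^{\theta\xi}$. The function $\varphi(\theta)/\theta$ tends to infinity at both ends of $(0,\infty)$. Let $v$ be its minimum, attained at $\lambda$. Then $\varphi(\lambda)=\lambda v$ and $\varphi'(\lambda)=v$. Set
$$\Lambda=\ln T,\quad K=\lceil(4\Lambda/\lambda)^{1/41}\rceil,\quad \ell=K^{40},\quad x=\ell\ln\ell,\quad \Delta=\ell^2/\varphi''(\lambda),\quad \eta=K^{-15}.$$

The *soft maximum* of a set $S$ of agents is $b(S)=\lambda^{-1}\ln\sum_{a\in S}e^{\lambda\mu_a}$. It exceeds the best score in $S$ by between $0$ and $\lambda^{-1}\ln|S|$. An agent $a\in S$ has *depth* $y=(b(S)-\mu_a)/\ell$. The *profile* of $S$ is the probability measure that puts mass $e^{-\lambda\ell y}$ at the depth $y$ of each agent. Any $T$ agents of depth above $K/2$ have total mass at most
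$$Te^{-\lambda K\ell/2}\le 1/T. \tag{1}$$

**The clock.** Fix a clade other than that of $a_0$. Its members are *insiders*, and the other agents form the set $O$ of *outsiders*. The clade is *decisive* if some insider scores at least $b(O)+\Lambda^2$.

Let $p=\max_{a\in O}\pi(a)$, where $\pi$ is the current selection distribution. If $p=0$, perform the next expansion instantly. Otherwise let each agent give birth at rate $\pi(a)/p$. This embeds the search in continuous time without changing its law.

Call $r_a=\min(1,\pi(a)/p)$ the *speed* of $a$. Give every agent an independent unit-rate Poisson process of births, marked with increments from $\nu$, and let the agent run through it at speed $r_a$. Any remaining births use separate randomness. Only insiders have such births. By monotonicity, an agent scoring above all outsiders has speed one.

The *free process* from a set $S$ runs the same Poisson processes at speed one, with no other births. Every real outsider present at time $t$ is present in the free process from $O$ at time $t$. By memorylessness, we may replace all Poisson processes by fresh ones at the start of each phase below.

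In the free process from $S$, give $a$ the *weight* $e^{\lambda(\mu_a-b(S)-vt)}$ at time $t$. The total weight is a martingale with mean one.

### B.2 Obtaining a Lead

**Lemma 1** (Growth). *Suppose that an insider $a$ scores more than $b(O)+(v+9)t$. With probability at least $1-3e^{-ct}$, at time $t$ the value $b(O)$ has risen by at most $(v+1)t$, and the clade of $a$ contains at least $e^{t/2}$ agents with scores within $8t$ of $\mu_a$.*

*Proof.* By Markov's inequality for the total weight, the first claim fails with probability at most $e^{-\lambda t}$. The size of the free process from $\{a\}$ is geometric with mean $e^t$, so it is below $e^{t/2}$ with probability at most $e^{-t/2}$. Its generation $k=\lceil8t\rceil$ has expected size $t^k/k!\le e^{-t}$. Outside these three events, its members all score within $8t$ of $\mu_a$, and hence above every outsider. They therefore run at speed one and are all real. ∎

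**Lemma 2** (Head start). *With probability at least $\exp(-Cx\ln\Lambda)$, one of the following occurs before the best score has risen by $2\Lambda^3$. Either the archive becomes full, or a new agent $z$ scores above the initial best and its clade has an insider scoring at least $b(O)+6x$.*

*Proof.* **Step 1: the best agent acquires noticeable weight.** Let $b=b(\mathcal A)$. Let $b'$ be the soft maximum with $\theta=\lambda(1+1/\Lambda)$ in place of $\lambda$. Until the archive is full, comparison of norms gives $0\le b-b'\le1/\lambda$. Stop when the archive is full or the best score is at least $b-3\lambda^{-1}\ln\Lambda$.

Put $w_a=e^{\lambda(\mu_a-b)}$ and $w'_a=e^{\theta(\mu_a-b')}$. Before stopping, $w'_a\le C\Lambda^{-3}$ for all $a$. Since $u-u^2\le\ln(1+u)\le u$, the conditional expected increments in one expansion satisfy
$$\mathbb E[\delta b]\le v\sum_a\pi(a)w_a,\qquad \mathbb E[\delta b']\ge(1-C\Lambda^{-3})\frac{\varphi(\theta)}{\theta}\sum_a\pi(a)w'_a. \tag{2}$$
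The first inequality holds at every expansion.

Both $w'/w$ and $\pi$ increase with the score, so Chebyshev's association inequality gives $\sum\pi w'\ge\sum\pi w$. Also $\varphi(\theta)/\theta\ge v(1+c\Lambda^{-2})$, because the second derivative at the minimum is $\varphi''(\lambda)/\lambda>0$. Hence
$$\mathbb E[\delta(b'-b)]\ge c\Lambda^{-2}\,\mathbb E[\delta b].$$
Summing, the expected rise of $b$ up to the stopping time is at most $C\Lambda^2$. With probability at least $1/2$, the rise is at most $\Lambda^3$.

**Step 2: a lucky run.** Suppose the archive is not yet full. Let $M$ be the best score, and give each agent mass $e^{\lambda(\mu_a-M)}$. The total mass is at most $\Lambda^3$. Fix $\epsilon_0>0$ with $\nu([\epsilon_0,1])>0$. We build a chain of new agents in $n=\lceil7x/\epsilon_0\rceil\le\Lambda$ stages.

The *tip* is the set of best agents at the start of a stage. The stage ends when one of the following happens:

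- (a) a member of the tip is selected;
- (b) another chain agent is selected;
- (c) the other children born in this stage reach total mass one.

The stage succeeds if (a) occurs and the increment is at least $\epsilon_0$. That child joins the chain and is the next tip.

During a stage the tip remains the set of best agents, so every agent has selection probability at most $\pi(\text{tip})$. In particular $\pi(\text{tip})\ge1/|\mathcal A|$, and the stage ends almost surely. The mass outside the chain is at most $\Lambda^3+n$. Let $\Theta$ be the expected sum of $\pi(\text{tip})$ over the stage. Then
$$\Pr(a)=\Theta,\qquad \Pr(b)\le n\Theta,\qquad \Pr(c)\le\lambda v(\Lambda^3+n)\Theta,$$
the last by Markov's inequality. These probabilities sum to one, so each stage succeeds with conditional probability at least $c\Lambda^{-3}$.

If all stages succeed, let $z$ be the first chain agent. Its clade is the chain, which reaches score $M+7x$, while $b(O)\le M+C\ln\Lambda$. ∎

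### B.3 One Block of Time

Let $P$ be the time-one kernel of Brownian motion killed at $0$, and write $\langle\sigma,H\rangle=\int H\,d\sigma$. A *test function* is a $2K$-Lipschitz map $H:[0,\infty)\to[0,2K]$. A *filter* is a non-increasing map $\chi:[0,\infty)\to[0,1]$ that vanishes on $(K,\infty)$.

Run the free process for time $\Delta$ from a set $S$ with profile $\sigma$. For each resulting agent $a$, define the following.

- Its final weight is $w_a=e^{-\lambda\ell y_a}$. This defines $y_a$.
- Its *age* is $\Delta$ minus its free birth time, which is $0$ for members of $S$. Put $u_a=e^{-\lambda v\cdot\text{age}}$.
- Its *path* $X_a(t)$ is the score of the latest agent born by time $t$ on the line leading to $a$.

Call $a$ *light* if no agent on this line ever had weight above $\ell^{-20}$. Call it *straight* if $|X_a(t)-\mu_a+v(\Delta-t)|\le x$ for all $t\le\Delta$. Call it *regular* if it is both.

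**Lemma 3** (Free block). *There is an event $E$ of probability $1-O(\ell^{-10})$ with the following properties.*

*(i) On $E$, the total weight stays below $\ell^{20}$.*

*(ii) On $E$, simultaneously for all filters $\chi$ and test functions $H$,*
$$\Big|\sum_{a\text{ regular}}w_aH(y_a)\mathbf 1\{u_a\le\chi(y_a)\}-\langle\sigma,P(\chi H)\rangle\Big|\le CK^{-16}.$$

*(iii) $\mathbb E\big[\mathbf 1_E\sum_{a\text{ not regular}}w_a\big]\le C\ell^{-0.9}$.*

*Proof.* The expected number of lines with birth times $dt_1,\dots,dt_k$ and increments $d\xi_1,\dots,d\xi_k$ is $\prod_i dt_i\,\nu(d\xi_i)$. Multiplying by the weight gives the many-to-one formula. It says that, under the expected weighted counting measure, $b(S)+vt-X_a(t)$ has the law of $\ell Y+Z_t$. Here $Y\sim\sigma$, and $Z_t$ is $vt$ minus an independent compound Poisson process with jump measure $e^{\lambda\xi}\nu(d\xi)$. The process $Z$ is centered, has variance $\ell^2$ at time $\Delta$, and has arrivals at rate $\lambda v$. The age is the time since the last arrival.

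We use the Komlós–Major–Tusnády theorem in the following standard form. A centered Lévy process with bounded jumps can be coupled to a Brownian motion of equal variance so that their distance on $[0,n]$ exceeds $C\ln n+u$ with probability at most $Ce^{-cu}$.

Apply it up to time $\Delta-\ln^2\ell$. The remaining stretch is independent of this part. Except with probability $O(1/\ell)$, that stretch contains the last arrival and moves the path by at most $\ln^3\ell$. Hence, except with probability $O(1/\ell)$, the path $(Z_{t\Delta}/\ell)_{t\le1}$ is within $\ell^{-0.9}$ of a standard Brownian motion, and $u_a$ equals a uniform variable independent of that motion.

The endpoint and the minimum of Brownian motion have bounded densities. Therefore, uniformly in $y_0\in(0,\infty]$ and $u_0\in[0,1]$,
$$V(y_0,u_0):=\sum_{a\text{ light}}w_a\mathbf 1\{y_a\le y_0,\ u_a\le u_0\}\quad\text{has mean}\quad u_0\,(\sigma P)((0,y_0])+O(\ell^{-0.9}).$$

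Next consider agents that are not light but whose lines never reach weight $\ell^{20}$. For them, the minimum of $\ell Y+Z$ lies in a fixed interval of length $O(\ln\ell)$. Their expected weight is thus $O(\ell^{-0.9})$. By Bernstein's maximal inequality, the agents that are not straight have expected weight at most $Ce^{-c\ln^2\ell}$. This proves (iii) for any event on which (i) holds. By the martingale maximal inequality, (i) fails with probability at most $\ell^{-20}$.

The Doob martingale of $V(y_0,u_0)$ has finite variation and jumps only when a light agent is born. Each jump is at most the newborn's weight, which is at most $\ell^{-20}$. The expected sum of all birth weights is $\lambda v\Delta$. Hence $\operatorname{Var}V\le C\ell^{-18}$.

Take a grid of $O(\ell^2)$ points, formed from the $1/\ell$-quantiles of $\sigma P$ and of the uniform law. By Chebyshev's inequality, with probability $1-O(\ell^{-14})$, $V$ is within $1/\ell$ of its mean at every grid point. Let $E$ be the event that this holds, that (i) holds, and that the agents that are not straight weigh at most $1/\ell$.

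On $E$, monotonicity of $V$ shows that the measures $\sum_{\text{regular}}w_a\delta_{(y_a,u_a)}$ and $\sigma P\otimes\mathrm{Unif}$ differ by $O(\ell^{-0.9})=O(K^{-36})$ on every rectangle. Cut the $u$-axis into $K^{18}$ equal strips. Since $\chi$ is monotone, the region $\{y\le y_0,\ u\le\chi(y)\}$ lies between two unions of $K^{18}$ rectangles whose $\sigma P\otimes\mathrm{Unif}$ measures differ by at most $K^{-18}$. The discrepancy on every such region is therefore $O(K^{-18})$. Writing $H(y)=H(K)-\int_y^KH'$ gives (ii). ∎

We now account for the rule. Let $r(\zeta,t)$ be the largest speed at time $t$ among real agents of score at most $\zeta$, or $0$ if there are none. Define the *delay*
$$D(\zeta)=\int_0^\Delta\big(1-r(\zeta+vt,t)\big)\,dt.$$
It is non-increasing in $\zeta$. By monotonicity, every agent scoring above $\zeta$ has speed at least $r(\zeta,t)$.

**Lemma 4** (The rule acts as a filter). *Let $a$ be a straight free agent, and put $\zeta=\mu_a-v\Delta$.*

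*(i) If $a$ is real at time $\Delta$, its age is at least $D(\zeta+x)$.*

*(ii) If $D(\zeta-2x)\le\min\{\text{age of }a,\ (\ln\ell)/(\lambda v)\}$, then $a$ is real at time $\Delta$.*

*Proof.* Let $\tau(t)\le t$ be the free time reached along the line of $a$ at real time $t$. It advances at the speed of the current agent on that line, whose score is $X_a(\tau(t))$. The agent $a$ is real at time $\Delta$ exactly when $\Delta-\tau(\Delta)$ is at most its age.

Straightness gives $X_a(\tau(t))\le\zeta+x+vt$. Hence $\Delta-\tau(\Delta)\ge D(\zeta+x)$, which proves (i).

As long as $t-\tau(t)<x/v$, straightness also gives $X_a(\tau(t))>\zeta-2x+vt$. During that period $t-\tau(t)\le D(\zeta-2x)$, which is less than $x/v$ under the hypothesis of (ii). By continuity, the period lasts until $\Delta$. This proves (ii). ∎

### B.4 A Small Lead Becomes Decisive

Let $Q$ be the time-one kernel of the norm of a three-dimensional Brownian motion. We write $y$ for the identity function. We use two standard facts: $P(yh)=y\,Qh$, and $Q$ preserves non-increasing functions.

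Let $f(y)=y^2/(1+y^2)$. As a radial function on $\mathbb R^3$, it has Laplacian $(6-2y^2)/(1+y^2)^3$. Dynkin's formula gives $Qf(y)-f(y)=-(1+o(1))y^{-4}$ as $y\to\infty$. Fix a constant $s\ge1$ such that
$$Qf(y)\le\big(1-\tfrac12y^{-4}\big)f(y)\qquad\text{for all }y\ge s. \tag{3}$$
For a function $F$, write $F^+(y)=F(y+s)$.

**Lemma 5** (The lead grows). *Let $S_0$ be a set of insiders whose profile is supported in $[1/2,2]$, with $b(S_0)\ge b(O)+5x$. With probability at least $1/2$, the archive becomes full or the clade becomes decisive before $b(O)$ has risen by $\Lambda^{4.5}$.*

*Proof.* We run blocks of length $\Delta$. At the start of block $j$ we have a set $S_j$ of real insiders and the set $O_j$ of all outsiders. Let $\alpha_j,\beta_j$ be their soft maxima and $\sigma_j,\omega_j$ their profiles.

We run block $j$ only if $\alpha_j-\beta_j\ge4x$. It is *completed* if the events of Lemma 3 hold for both $S_j$ and $O_j$ and the archive is still not full at its end. We stop at the first block that is not completed. Steps 1–3 concern a completed block, and expectations are conditional on all earlier blocks.

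**Step 1: two recursions with one filter.** Define
$$\bar\chi(y)=e^{-\lambda vD(\alpha_j-\ell y-2x)},\qquad \chi(y)=\bar\chi(y)\,\mathbf 1\{\bar\chi(y)\ge1/\ell,\ y\le K\}.$$
Then $\chi$ is a filter. It depends on the outcome of the block, which is allowed because Lemma 3(ii) is uniform.

By Lemma 3(i), all outsiders at time $t$ of the block score at most $\beta_j+vt+C\ln\ell$. One of them has speed one. Since $\alpha_j-\beta_j\ge4x$, it follows that $\chi=1$ on $[0,1]$.

Let $S_{j+1}$ consist of the regular free agents from $S_j$ with $u_a\le\chi(y_a)$. They are real by Lemma 4(ii). Put
$$m=e^{\lambda(\alpha_{j+1}-\alpha_j-v\Delta)},\qquad m'=e^{\lambda(\beta_{j+1}-\beta_j-v\Delta)}.$$
These are the total final weights of $S_{j+1}$ and $O_{j+1}$. Lemma 3(ii) gives $m\le2$. Depths in $S_{j+1}$ differ from the values $y_a$ by $(\ln m)/(\lambda\ell)$, and $m|\ln m|$ is bounded. So for every test function $H$,
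$$\big|m\langle\sigma_{j+1},H\rangle-\langle\sigma_j,P(\chi H)\rangle\big|\le\eta. \tag{4}$$
The first term is read as zero if $S_{j+1}$ is empty. Step 2 excludes this case.

For outsiders, note that $\beta_j+x\le\alpha_j-\ell s-2x$. By Lemma 4(i), every regular real outsider has $u_a\le\bar\chi(y_a+s)$. Hence, for every test function $H$,
$$m'\langle\omega_{j+1},H\rangle\le\langle\omega_j,P(\chi^+H)\rangle+\varepsilon,\qquad \mathbb E[\varepsilon;\text{ completed}]\le\eta, \tag{5}$$
where $\varepsilon\ge0$ does not depend on $H$. Besides the error in Lemma 3(ii), $\varepsilon$ collects four terms.

- Agents that are not regular contribute $O(K\ell^{-0.9})$ in expectation.
- Agents with $y_a>K-s$ contribute at most $2K/T$, by (1).
- Regular agents with $y_a\le K$ and $u_a\le1/\ell$ contribute $O(K^{-16})$, by Lemma 3(ii).
- The change of depths contributes at most $CKm'|\ln m'|/\ell$. Its expectation is $O(K\ln\ell/\ell)$, because $m'\le\ell^{20}$ and $\mathbb Em'\le1$.

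**Step 2: the insiders keep mass near their front.** Let $\psi_i=Q^{i+1}\mathbf 1_{[0,1]}$, which is non-increasing. The Gaussian density in $\mathbb R^3$ gives a constant $c_1>0$ such that $\psi_i(y)\ge2c_1K^{-3}$ in two cases: when $i=K^2$ and $y\le2K$, and when $i\le K^2$ and $y\le2$.

Let $\bar\sigma_j$ be the probability measure proportional to $y\,\sigma_j(dy)$. We prove by induction that
$$\langle\bar\sigma_j,\psi_0\rangle\ge c_1K^{-3},\qquad\langle\sigma_j,y\rangle\ge c_1K^{-3}/4. \tag{6}$$
Both hold for $j=0$. Assume that they hold up to $j$. Since $\chi=1$ on $[0,1]$,
$$d:=\langle\sigma_j,yQ\chi\rangle\ge c_1K^{-3}\langle\sigma_j,y\rangle\ge cK^{-6}.$$

All insider profiles are supported in $[0,2K]$. Using (4) with $H=\min(y,2K)$ gives $|m\langle\sigma_{j+1},y\rangle-d|\le\eta\le d/2$. Using it with $H=1$, together with $P1\le y$, gives $m\le2\langle\sigma_j,y\rangle$. These two bounds yield the second inequality for $j+1$.

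For the first, use (4) with the test function $y\psi_i=P^{i+1}(y\mathbf 1_{[0,1]})$:
$$\langle\bar\sigma_{j+1},\psi_i\rangle\ \ge\ \frac{\langle\bar\sigma_jQ,\chi\psi_i\rangle}{\langle\bar\sigma_jQ,\chi\rangle}-\frac{2\eta}{d}\ \ge\ \langle\bar\sigma_j,\psi_{i+1}\rangle-CK^{-9}.$$
The last step is the association inequality for the non-increasing functions $\chi$ and $\psi_i$. Iterating backwards over $\min(j+1,K^2)$ blocks gives $\langle\bar\sigma_{j+1},\psi_0\rangle\ge2c_1K^{-3}-CK^{-7}$. This proves (6).

**Step 3: a contracting ratio.** Let $\mathcal H$ be the set of filters equal to one on $[0,1]$. For $h\in\mathcal H$, define
$$A_j(h)=\langle\sigma_j,yQh\rangle,\qquad B_j(h)=\langle\omega_j,(yfQh)^+\rangle,\qquad \rho_j=e^{\lambda(\beta_j-\alpha_j)}\sup_{h\in\mathcal H}\frac{B_j(h)}{A_j(h)}.$$
The function $yQh$ is the Gaussian convolution of the odd extension of $yh$. It is therefore bounded by $K$ and $K$-Lipschitz, and both integrands are test functions.

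By (6), $A_j(h)\ge cK^{-6}$ for all $h\in\mathcal H$. For $h=\mathbf 1_{[0,K]}$, (1) gives $B_j(h)\ge c$. Consequently
$$cK^{-1}e^{\lambda(\beta_j-\alpha_j)}\le\rho_j\le CK^7e^{\lambda(\beta_j-\alpha_j)}. \tag{7}$$

Given $h\in\mathcal H$, put $c_h=Qh(1)\ge\psi_0(1)>0$ and $k=\min(1,\chi Qh/c_h)$. Then $k\in\mathcal H$. Moreover $c_hk\le\chi Qh$, with equality on $[1,\infty)$. From (4),
$$mA_{j+1}(h)\ge c_hA_j(k)-\eta. \tag{8}$$

Since $s\ge1$, we have $\chi^+(yfQh)^+=c_h(yfk)^+$. Furthermore,
$$P\big((yfk)^+\big)\le\big(P(yfk)\big)^+=\big(yQ(fk)\big)^+\le\big(y\,Qf\,Qk\big)^+.$$
The first inequality holds because killing at $s$ removes more paths than killing at $0$. The second holds because $f$ increases and $k$ does not.

Apply (3) where $y+s\le K$. Elsewhere use $Qf\le f$ and (1). Then (5) yields
$$m'B_{j+1}(h)\le c_h\big(1-\tfrac12K^{-4}\big)B_j(k)+\varepsilon+\eta. \tag{9}$$
Divide (9) by (8), take the supremum over $h$, and use (7):
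$$\rho_{j+1}\le\rho_j\big(1-\tfrac12K^{-4}+CK^7(\varepsilon+\eta)\big).$$

**Step 4: conclusion.** Set $\rho_{j+1}=0$ if block $j$ is not completed. Since $K^7\eta=K^{-8}$, the sequence $\rho_j(1-K^{-4}/4)^{-j}$ is a nonnegative supermartingale. With probability at least $9/10$, it never exceeds $10\rho_0$. On that event, (7) gives
$$\alpha_j-\beta_j\ge5x-C\ln K+\frac{j}{4\lambda K^4}$$
at every index reached. The condition $\alpha_j-\beta_j\ge4x$ then never fails. Within $O(K^4\Lambda^2)=O(K^{86})$ blocks the gap exceeds $2\Lambda^2$, which makes the clade decisive.

The events of Lemma 3 fail in any of these blocks with total probability $o(1)$. When they hold, each block raises $b(O)$ by $O(\ell^2)$. The total rise is $O(K^{166})<\Lambda^{4.5}$. ∎

### B.5 Proofs of Proposition 1 and Theorem 1

**Proposition 1.** Say that the search is *settled* if the archive is full, or if some new agent of score at least $M$ has a decisive clade.

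From any state, apply Lemma 2, followed by Lemma 1 with $t=4\lambda\ell$. Unless the archive becomes full, this produces at least $e^{2\lambda\ell}$ insiders in a score interval of length $O(\ell)$. All of them score at least $b(O)+5x$. Choose $\lceil e^{\lambda\ell}\rceil$ of them within one unit interval. Their profile is supported in $[1/2,2]$, so Lemma 5 applies.

Until the search is settled, insiders score below $b(O)+\Lambda^2$. So from any state, with probability at least $p=\exp(-Cx\ln\Lambda)$, the search settles before the best score rises by $\Lambda^5$.

Apply this each time the best score has risen by a further $\Lambda^5+1$. With probability at least $1-e^{-\Lambda^2}$, the search settles within $\lceil\Lambda^2/p\rceil$ attempts. We have $x\ln\Lambda=O(\Lambda^{40/41}\ln^2\Lambda)$ and $40/41<0.98$. The best score on settling is therefore at most $M+G_T/4$.

If the archive is then full, we are done. Otherwise apply Lemma 1 to the decisive clade with $t=\Lambda^{3/2}$. Except with probability $3e^{-c\Lambda^{3/2}}$, the archive is full by time $t$ and $b(O)$ has risen by less than $\Lambda^2$. No outsider then exceeds $M+G_T/4$. ∎

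**Theorem 1.** For each $t_0\le T$, follow the rule from $\mathcal A_{t_0}$ until just before its next inversion, and then switch to uniform selection. This defines a monotone rule. For $t_0\ge2$, we claim that under this rule the runner-up score rises by at most $G_T/2$ before the archive is full, except with probability $T^{-3}$.

Suppose that $M_{t_0}-R_{t_0}>2\Lambda^2$. The leading lineage is not $\{a_0\}$, since $R_{t_0}\ge-1$. It is therefore a decisive clade, and Lemma 1 with $t=\Lambda^{3/2}$ proves the claim. Otherwise, Proposition 1 places all agents above $M_{t_0}+G_T/4\le R_{t_0}+G_T/2$ in one lineage, which again proves it.

By a union bound, with probability at least $1-1/T$, the claim and Proposition 1 hold for all $t_0$. We have $R_2\le0$, and a single expansion raises the runner-up score by at most $2$. There are at most $I_T+1$ monotone stretches. Hence $R_T\le(I_T+1)(G_T/2+2)\le(I_T+1)G_T$.

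For the second statement, let $y=\min(\mu_a,\mu_{a'})$. If $y\le G_T$, the agent $a_0$ will do. Otherwise, use Proposition 1 at the first $t_0$ with $M_{t_0}\ge y-G_T$. At that time $M_{t_0}+G_T/4<y$, so both agents lie in the clade that it provides. ∎

### B.6 Proof of Theorem 2

List $\mathcal A_t$ by decreasing score, breaking ties by decreasing $\pi_t$. Then $\pi_t$ is a mixture of uniform distributions on initial segments of the list. Let $\gamma_t$ be the total mixture weight of segments of length at most $\sqrt t$, and put $\Gamma_t=\sum_{i<t}\gamma_i$.

**Fast progress requires short segments.** We have $\max_a\pi_t(a)\le\gamma_t+t^{-1/2}$. The increments of $b(\mathcal A_t)$ are bounded. The first inequality in (2), Azuma's inequality and the Borel–Cantelli lemma give $M_t\le v\Gamma_t+O(t^{2/3})$ almost surely. Thus $\liminf\Gamma_t(\ln t)/t>0$.

Let $t_0=\lceil\exp(\Lambda^{0.99})\rceil$. Summation by parts gives
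$$\sum_{t=t_0}^{T-1}\frac{\gamma_t}{t+1}\ \ge\ \sum_{t=t_0+1}^{T-1}\frac{\Gamma_t}{t(t+1)}-1\ \longrightarrow\ \infty\quad\text{almost surely}, \tag{10}$$
because $\ln\ln T-\ln\ln t_0\to\infty$.

**Short segments dilute the low scorers.** Put
$$g(y)=\min\{1,e^{-(y-G_T)/\Lambda}\},\qquad F_t=\frac1t\sum_{a\in\mathcal A_t}g(\mu_a).$$
Let $\tau$ be the first $t\ge t_0$ with $M_t<t^{2/3}$. By hypothesis, $\Pr(\tau<\infty)\to0$.

Let $t_0\le t<\min(\tau,T)$. The ancestors of the best agent show that the top $\sqrt t$ agents score at least $t^{2/3}-\sqrt t$. They therefore have $g\le T^{-2}$. On every initial segment, the average of $g$ is at most $F_t$. A child's value of $g$ is at most $e^{1/\Lambda}$ times its parent's. Hence
$$\mathbb E[F_{t+1}\mid\text{past}]\le F_t\exp\Big(\frac{2/\Lambda-\gamma_t}{t+1}\Big)+\frac{3T^{-2}}{t+1}.$$

Let $\Pi_t=\exp\sum_{i=t_0}^{t-1}(\gamma_i-2/\Lambda)/(i+1)$, which is at most $t$. Summing the last display gives $\mathbb E[\Pi_TF_T;\ \tau\ge T]\le1+3/T$. By (10), $\Pi_T\to\infty$, so $F_T\to0$ in probability.

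At most $TF_T$ agents score $G_T$ or less. By Theorem 1, with probability tending to one, all other agents belong to a single lineage. Every member of that lineage except its founder records one parent selection from it. So $\max_cq_c(T)\to1$, and $L(T)\to1$, in probability. ∎

### B.7 Proof of Proposition 2

**(a)** Expand $a_0$ exactly $k$ times. Then visit the $k$ lineages in turn, always expanding the best agent of the visited lineage. Each visit raises that lineage's score by $\max(\xi,0)$. The strong law of large numbers gives the claim.

**(b)** Use the rule in (a) with $k=2$ for $m$ expansions, and select uniformly afterwards.

**(c)** At expansion $t$, select a best agent with probability $\gamma_t=\min\{1/2,(\ln(t+1))^{-1-\epsilon}\}$. Otherwise select uniformly. This rule is monotone. Almost surely, its greedy steps alone raise the best score by $(\kappa+o(1))T/(\ln T)^{1+\epsilon}$.

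A lineage's share of the archive changes by at most $1/t$ at step $t$, and its conditional drift is at least $-\gamma_t/t$. Both $\sum\gamma_t/t$ and $\sum t^{-2}$ converge. Fix a large $n$. With positive probability, two lineages each hold at least a third of $\mathcal A_n$. By Doob's $L^2$ inequality, with conditional probability at least $1/2$, both shares then stay above $1/4$ forever. On this event $\liminf L(T)\ge4/3$, so the search does not homogenize. ∎
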